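\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{One Quadratic Neuron Eliminates All Bad Local Minima for\\ Orthogonal Teachers with Output Weights of Any Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One special neuron is known to remove the bad local minima of a neural network, but it may do so by moving them to infinity. We give a setting where one neuron removes them outright. The inputs are Gaussian, and the labels come from a one-hidden-layer network with any number of orthogonal neurons and output weights of arbitrary signs and relative sizes. We add one quadratic neuron and a regularizer to a student of the same width. For a class of activations that includes ReLU, GELU, SiLU and softplus, the squared loss is then coercive and every local minimum has zero loss. For ReLU and GELU, gradient flow recovers the teacher from almost every initialization.
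\end{abstract}

\section{Introduction}
Neural networks are trained by local search on non-convex losses, and landscape analysis tries to explain why this succeeds. Liang, Sun, Lee and Srikant~\cite{liang2018} proved that one exponential neuron and a regularizer make every local minimum of a classification loss global. This does not ensure that training succeeds, because a descent method can diverge to infinity~\cite{kawaguchi2020}. Later work obtained coercive losses whose local minima are all good, using more neurons than training samples~\cite{liang2019,liang2021}. It is natural to ask when a single neuron, added to a network of minimal size, yields a loss that gradient methods really minimize.

Training small networks is NP-hard in the worst case~\cite{blum1992}, so such questions are commonly studied for Gaussian inputs labeled by a teacher network. Even an orthonormal ReLU teacher with unit output weights produces bad local minima~\cite{safran2018,arjevani2021}. Their absence has been proved for two ReLU neurons~\cite{wu2018,li2026}. With a linear skip connection, it is known at small loss~\cite{zhou2021}, and it is known globally when the teacher's neurons lie in a plane~\cite{zimmermann2026}. All of these positive results assume positive output weights, which makes the target a convex function.

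Other approaches handle more teachers but do not describe the global landscape of the squared loss. Tensor methods learn well-conditioned teachers in polynomial time~\cite{janzamin2015}. Ge, Lee and Ma~\cite{ge2018} replace the squared loss by a designed objective, again for positive output weights; see~\cite{ge2015} for a related objective for tensors. Analyses such as~\cite{benarous2024,ren2025} follow trajectories from a prescribed random initialization.

\subsection{Our Contributions}
We keep the squared loss, train both layers, and add one neuron that computes a quadratic function of the input.
\begin{itemize}
\item For orthogonal teachers of any width, with output weights of any signs and any ratios, we prove that the regularized loss is coercive and that every local minimum has zero loss. The student need not be wider than the teacher. The activation can be essentially any sum of a linear function and an even function.
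\item For ReLU and GELU, gradient flow converges to a global minimum from almost every initialization. To our knowledge, neither conclusion was known for the squared loss at minimal width with arbitrarily many neurons of both signs.
\item If the network whitens its pre-activations, the regularizer is unnecessary and the result covers \emph{every} teacher of that architecture. In this case we also show that a local search reaches loss $\e$ in polynomially many steps from any starting point.
\end{itemize}
All results concern the population loss on Gaussian inputs. The quadratic neuron has $O(d^2)$ parameters in dimension $d$, so it is larger than an ordinary neuron.

The proof uses three earlier ideas. Removing low-order Hermite components appears in~\cite{zhou2021,damian2022}. An unused dimension makes a Lagrange multiplier positive semidefinite, as in low-rank semidefinite programming~\cite{burer2003,journee2010}. Jin~\cite{jin2026} classified the local maxima of the entrywise $\ell_4$ norm on the orthogonal group by rotating at a largest entry, and Lemma~\ref{lem:pivot} extends that argument. The main new steps are an exact separation of the two signs, a descent direction for students that are not orthogonal, and the avoidance of degenerate saddles.

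Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the main results and Section~\ref{sec:ext} extends them. Section~\ref{sec:idea} explains the proof and Section~\ref{sec:concl} concludes. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\textbf{Networks.} The student and the teacher are
\[
f(x)=a_0+\sum_{i=1}^m a_i\,\sigma(w_i^\top x),\qquad
f^*(x)=b_0+\sum_{j=1}^k b_j\,\sigma(v_j^\top x),\qquad x\in\R^d .
\]
The vectors $w_i$ and $v_j$ have unit length, as they do under weight normalization. They form the rows of $W$ and $V$. We write $a=(a_1,\dots,a_m)$, $b=(b_1,\dots,b_k)$, and
\[
U=WV^\top=(u_{ij}),\qquad G=WW^\top=(g_{ii'}).
\]
Scalar functions act on matrices entrywise. Neuron $i$ is \emph{exact} if $w_i=\pm v_j$ for some $j$.

\textbf{Landscape.} Gradients and Hessians are taken on the parameter manifold with its Euclidean metric. A point is \emph{second-order stationary} if the gradient is zero and the Hessian is positive semidefinite. A loss is \emph{coercive} if its sublevel sets are compact.

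\textbf{Hermite expansion.} Let $\sigma=\sum_\ell\hat\sigma_\ell h_\ell$, where the Hermite polynomials $h_\ell$ are orthonormal for the standard Gaussian measure. For $x\sim N(0,I_d)$ and unit vectors $w,v$, the expectation $\E[h_\ell(w^\top x)h_{\ell'}(v^\top x)]$ equals $(w^\top v)^\ell$ if $\ell=\ell'$ and zero otherwise. We define
\[
\varphi(t)=\sum_{\ell\ge3}\hat\sigma_\ell^2\,t^\ell .
\]

\section{Main Result}\label{sec:main}
\subsection{Assumptions}
\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is locally Lipschitz, $\sigma'$ is square integrable for the Gaussian measure, and $\sigma(z)-\sigma(-z)$ is linear in $z$. Moreover, $\sigma$ is not a polynomial of degree at most two.
\end{assumption}
ReLU, leaky ReLU, the absolute value, GELU, SiLU and softplus all qualify. Under this assumption, $\varphi$ is nonzero and contains only even powers $\ell\ge4$. We rescale $\sigma$ so that $\varphi(1)=1$.

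\begin{assumption}[Data]\label{as:data}
The input is $x\sim N(0,I_d)$ and the label is $f^*(x)$. The vectors $v_1,\dots,v_k$ are orthonormal, every $b_j$ with $j\ge1$ is nonzero, $\|b\|\le1$, and $d>m+k$.
\end{assumption}
The bound on $\|b\|$ only fixes the scale of the labels. The condition $d>m+k$ can always be met by appending independent Gaussian coordinates to the input. Independent centered label noise would add a constant to the loss.

The last assumption is used only in the results about algorithms.
\begin{assumption}[Regularity]\label{as:reg}
The function $w\mapsto\varphi(w^\top v)$ has a Lipschitz Hessian on the unit sphere, with a constant independent of $d$. The graph of $\varphi$ on $[-1,1]$ is subanalytic, and $\hat\sigma_4\ne0$.
\end{assumption}
This holds for ReLU, leaky ReLU and the absolute value. For them, $\varphi$ is a multiple of $\sqrt{1-t^2}+t\arcsin t-1-t^2/2$. Near $\alpha=0$, the function $\varphi(\cos\alpha)$ is an analytic function of $\alpha^2$ plus $|\alpha|^3$ times another such function. The assumption also holds for GELU. There $\sigma''$ is a multiple of $\gamma-\gamma''$, where $\gamma$ is the Gaussian density, which gives $\hat\sigma_4\neq0$ and $\hat\sigma_\ell^2=O(2^{-\ell})$.

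\subsection{Main Result}
We connect one quadratic neuron from the input to the output:
\[
\tilde f(x;\theta)=f(x)+x^\top Qx+p^\top x,\qquad \theta=(W,a,a_0,Q,p),
\]
where $Q$ is symmetric. The loss is
\begin{equation}\label{eq:loss}
L(\theta)=\E\big(\tilde f(x;\theta)-f^*(x)\big)^2+\frac\lambda2\|WW^\top-I\|_F^2+\lambda\big(\|a\|^2-1\big)_+^3 .
\end{equation}
The first penalty is the usual soft orthogonality regularizer~\cite{bansal2018}. The second keeps the output weights bounded.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:act} and~\ref{as:data} hold. There is $\lambda_0$, depending only on $\sigma$, such that for every $\lambda\ge\lambda_0$ the loss $L$ is coercive and every local minimum has the following form.
\begin{enumerate}
\item[(i)] The rows of $W$ are orthonormal.
\item[(ii)] Exactly $\min(m,k)$ neurons are exact. If $w_i=\pm v_j$, then $a_i=b_j$.
\item[(iii)] Every other neuron has $a_i=0$.
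\end{enumerate}
In particular, if $m\ge k$, every local minimum is a global minimum and has $L=0$.
\end{theorem}

\textbf{Remarks:} (i) The threshold $\lambda_0$ does not depend on the widths, on the dimension, or on the smallest $|b_j|$. (ii) The added neuron cannot be omitted. For ReLU with $m=k=1$, the loss without it, minimized over $(a_0,a_1)$, is proportional to $1-\rho(w_1^\top v_1)^2$. Here the correlation $\rho$ increases strictly from $-1/(\pi-1)$ to $1$. Thus $w_1=-v_1$ is a strict bad local minimum.

As in~\cite{liang2018}, the special neuron can be discarded after training.
\begin{corollary}\label{cor:remove}
Under the conditions of Theorem~\ref{thm:main} with $m\ge k$, every local minimum has $Q=0$. After the signs of some of the $w_i$ are reversed, the original network $f$ equals $f^*$.
\end{corollary}

The loss has saddle points whose Hessian is positive semidefinite, so Theorem~\ref{thm:main} alone does not imply convergence. The next theorem shows that these saddles are harmless.
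\begin{theorem}\label{thm:flow}
Let Assumptions~\ref{as:act}--\ref{as:reg} hold, and let $m\ge k$ and $\lambda\ge\lambda_0$. For all initial points outside a set of measure zero, the gradient flow $\dot\theta=-\nabla L(\theta)$ converges to a point with $L=0$. The convergence is eventually exponential.
\end{theorem}

\section{Extensions}\label{sec:ext}
\subsection{Eliminating the Regularizer}
Let $x\sim N(0,\Sigma)$ with $\Sigma\succ0$. Decorrelated batch normalization~\cite{huang2018} uses the pre-activations $(\bar W\Sigma\bar W^\top)^{-1/2}\bar Wx$, where $\bar W$ has full row rank. In whitened input coordinates these are $Wx$ with $WW^\top=I$. The map $\bar W\mapsto W$ is open, so it sends local minima to local minima. Every teacher with this architecture has orthonormal $v_j$ in these coordinates.

We therefore consider the \emph{whitened loss} $\E(\tilde f-f^*)^2$, restricted to $WW^\top=I$, with no regularizer.
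\begin{theorem}\label{thm:white}
Theorems~\ref{thm:main} and~\ref{thm:flow} and Corollary~\ref{cor:remove} hold for the whitened loss, with no bound on $\|b\|$. If $b_1,\dots,b_k$ have the same sign, the condition $d>m+k$ can be replaced by $d\ge\max(m,k)$.
\end{theorem}
\textbf{Remark:} For $\sigma=h_4$, minimizing the whitened loss amounts to maximizing $\sum_i(\sum_jb_ju_{ij}^4)^2$. This is Comon's contrast for independent component analysis~\cite{comon1994}, and the $b_j$ are the kurtoses of the sources. Under either condition of the theorem, each of its local maxima recovers $\min(m,k)$ sources exactly.

\subsection{Local Search in Polynomial Time}
Let $\mathcal E(W)$ be the whitened loss minimized over all parameters other than $W$. This is a linear least squares problem, and we write $a(W)$ for its output weights.
\begin{proposition}\label{prop:poly}
Let Assumptions~\ref{as:act}--\ref{as:reg} hold and let $m\ge k$. There is $C$, depending only on $\sigma$, such that for $\e\in(0,1)$ and $\eta=(\e/d)^C$, every $W$ with $\mathcal E(W)\ge\e$ satisfies at least one of the following.
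\begin{enumerate}
\item[(i)] The gradient of $\mathcal E$ has norm greater than $\eta$.
\item[(ii)] The Hessian of $\mathcal E$ has an eigenvalue below $-\eta$.
\item[(iii)] Replace the rows with $|a_i(W)|\le\eta^{1/24}$ by a uniformly random orthonormal family orthogonal to the other rows. Then $\mathcal E$ decreases by at least $\eta$ with probability at least $\eta$.
\end{enumerate}
\end{proposition}
In cases (i) and (ii), a gradient step or a negative curvature step gains at least $\eta^3/\mathrm{poly}(d)$, because the Hessian is Lipschitz. Also $0\le\mathcal E\le1$. A local search that tries all three moves and keeps the best improvement therefore reaches loss $\e$ in $\mathrm{poly}(d/\e)$ expected steps from any starting point.

\subsection{Vector Outputs and Odd Activations}
When the teacher has $k$ outputs, a linear skip connection suffices. Odd activations such as $\tanh$ are then covered as well. Let $a_i,b_j\in\R^k$, and let $\tilde f(x)=f(x)+Px$ with $WW^\top=I$.
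\begin{proposition}\label{prop:vector}
Let $\sigma$ be Lipschitz and not affine, and suppose that it is the sum of an affine function and a function that is even or odd. Let $x\sim N(0,I_d)$, $VV^\top=I$ and $k\le m\le d$. Suppose that the labels are whitened, so that $f^*(x)$ has covariance $I_k$. Then every local minimum of $\E\|\tilde f-f^*\|^2$ has zero loss.
\end{proposition}

\section{Proof Idea}\label{sec:idea}
\subsection{Important Lemmas}
In the following lemmas, $\theta$ is a second-order stationary point in the setting of Theorem~\ref{thm:main} or of Theorem~\ref{thm:white}.
\begin{lemma}\label{lem:sign}
If $a_ib_j<0$, then $u_{ij}=0$.
\end{lemma}
\begin{lemma}\label{lem:pivot}
We have $G=I$. If neuron $i$ is not exact, then $a_iu_{ij}=0$ for all $j$.
\end{lemma}
\begin{lemma}\label{lem:class}
If $w_i=\pm v_j$, then $a_i=b_j$. If neuron $i$ is not exact, then $a_i=0$ and $Vw_i=0$.
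\end{lemma}
We sketch the whitened case. The quadratic neuron absorbs the Hermite components of degree at most two. For fixed $a$, it remains to maximize $\sum_{ij}a_ib_j\varphi(u_{ij})$. Let $N$ be the gradient of this sum with respect to $U$.

\subsection{Proof Sketch of Lemma~\ref{lem:sign}}
Some input direction is used by neither network. Tilting the neurons toward it shows that the Lagrange multiplier of the constraint $WW^\top=I$ is positive semidefinite. Consequently, $U$ maximizes $\langle N,X\rangle$ over all matrices $X$ of operator norm at most one.

Now multiply row $i$ of $U$ by the sign of $a_i$ and column $j$ by the sign of $b_j$. This preserves the operator norm. It replaces every term $N_{ij}u_{ij}$ by its absolute value, because $\varphi$ is even. Hence no term can be negative.

\subsection{Proof Sketch of Lemma~\ref{lem:pivot}}
After Lemma~\ref{lem:sign}, every term of the objective has nonnegative curvature. Among the neurons that are not exact, choose the entry that maximizes $N_{ij}/u_{ij}$, and rotate in the plane of $w_i$ and $v_j$. The constraint costs at most one unit of curvature for the row and one for the column. The chosen entry gains at least three units, because $t\varphi''(t)\ge3\varphi'(t)$ for $t>0$. This inequality is the reason for removing the components of degree two.

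\subsection{Proof Sketch of Theorems~\ref{thm:main} and~\ref{thm:flow}}
By Lemma~\ref{lem:class}, a bad second-order stationary point has both an idle neuron and a missed teacher neuron. Turning the former toward the latter lowers the loss, although only at order eight or higher. We show that a trajectory can converge to such a point only at an exponential rate. The trajectories that do so fill a set of lower dimension.

\section{Conclusions}\label{sec:concl}
For orthogonal teachers with output weights of any sign, one quadratic neuron and a regularizer give a coercive squared loss with no bad local minima at minimal width. Gradient flow minimizes this loss, and the neuron can be removed afterwards. We do not know whether a linear neuron suffices for scalar outputs with arbitrary weights, or whether mixed signs require the spare input dimensions. Correlated teacher neurons, hidden biases and deeper networks are not covered by our argument.

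\begin{thebibliography}{99}\small
\bibitem{liang2018} S.~Liang, R.~Sun, J.~D. Lee, and R.~Srikant. Adding one neuron can eliminate all bad local minima. In \emph{NeurIPS}, 2018.
\bibitem{kawaguchi2020} K.~Kawaguchi and L.~P. Kaelbling. Elimination of all bad local minima in deep learning. In \emph{AISTATS}, 2020.
\bibitem{liang2019} S.~Liang, R.~Sun, and R.~Srikant. Revisiting landscape analysis in deep neural networks: Eliminating decreasing paths to infinity. arXiv:1912.13472, 2019.
\bibitem{liang2021} S.~Liang, R.~Sun, and R.~Srikant. Achieving small test error in mildly overparameterized neural networks. arXiv:2104.11895, 2021.
\bibitem{blum1992} A.~Blum and R.~Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks}, 1992.
\bibitem{safran2018} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. In \emph{ICML}, 2018.
\bibitem{arjevani2021} Y.~Arjevani and M.~Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: A tale of symmetry II. arXiv:2107.10370, 2021.
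\bibitem{wu2018} C.~Wu, J.~Luo, and J.~D. Lee. No spurious local minima in a two hidden unit ReLU network. In \emph{ICLR Workshop}, 2018.
\bibitem{li2026} B.~Li, M.~Li, D.~Wu, and T.~Wang. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.
\bibitem{zhou2021} M.~Zhou, R.~Ge, and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. In \emph{COLT}, 2021.
\bibitem{zimmermann2026} J.~P. Zimmermann, M.~Grillo, A.~Balakin, and G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\bibitem{janzamin2015} M.~Janzamin, H.~Sedghi, and A.~Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
\bibitem{ge2018} R.~Ge, J.~D. Lee, and T.~Ma. Learning one-hidden-layer neural networks with landscape design. In \emph{ICLR}, 2018.
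\bibitem{ge2015} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. In \emph{COLT}, 2015.
\bibitem{benarous2024} G.~Ben Arous, C.~Gerbelot, and V.~Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. Preprint, 2024.
\bibitem{ren2025} Y.~Ren, E.~Nichani, D.~Wu, and J.~D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. Preprint, 2025.
\bibitem{damian2022} A.~Damian, J.~D. Lee, and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. In \emph{COLT}, 2022.
\bibitem{burer2003} S.~Burer and R.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Mathematical Programming}, 2003.
\bibitem{journee2010} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM Journal on Optimization}, 2010.
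\bibitem{jin2026} D.~Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
\bibitem{bansal2018} N.~Bansal, X.~Chen, and Z.~Wang. Can we gain more from orthogonality regularizations in training deep networks? In \emph{NeurIPS}, 2018.
\bibitem{huang2018} L.~Huang, D.~Yang, B.~Lang, and J.~Deng. Decorrelated batch normalization. In \emph{CVPR}, 2018.
\bibitem{comon1994} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 1994.
\bibitem{kurdyka1998} K.~Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Annales de l'Institut Fourier}, 1998.
\bibitem{lee2019} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 2019.
\end{thebibliography}

\appendix
\section{Optimality Conditions}\label{app:cond}
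\subsection{The Kernel and the Loss}
Let $M=\varphi'(1)=\sum_{\ell\ge4}\ell\hat\sigma_\ell^2$, which is finite by Assumption~\ref{as:act}. Put $\psi(t)=\varphi'(t)/t$, with $\psi(0)=0$. Comparing the power series term by term gives, for $0<|t|<1$,
\begin{equation}\label{eq:kernel}
0<\varphi(t)\le t^2\psi(t),\qquad \psi(t)\le Mt^2,\qquad 3\psi(t)\le\varphi''(t)\le\frac{3Mt^2}{1-t^2}.
\end{equation}
The last bound uses $(\ell-1)t^{\ell-4}(1-t^2)\le3$. It also shows that the first two derivatives of $(w^\top v)^\ell$ on a product of spheres are $O(\ell)$. Hence the series for $\varphi(w^\top v)$ converges in $C^2$. In the Hessian formulas below, a term containing $\varphi''(\pm1)$ has a vanishing factor and is read as zero.

Let $q(x)=x^\top Qx+p^\top x+a_0$. Let $q_{W,a}$ be the $L^2$ projection of $f^*-\sum_ia_i\sigma(w_i^\top\cdot)$ onto the polynomials of degree at most two. It depends polynomially on $(W,a)$. By orthogonality,
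\begin{equation}\label{eq:split}
\E(\tilde f-f^*)^2=\|q-q_{W,a}\|_{L^2}^2+a^\top\varphi(G)a-2a^\top\varphi(U)b+\|b\|^2 .
\end{equation}
We use $q-q_{W,a}$ as a coordinate in place of $q$. At a second-order stationary point it vanishes, and $(W,a)$ is second-order stationary for the remaining terms.

The loss \eqref{eq:loss} is coercive: a bound on it bounds $a$ through the penalty, and then bounds $q$ through \eqref{eq:split}. When $G=I$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\varphi(U)b\|\le\|b\|.
\end{equation}
So the whitened loss is at least $\|q-q_{W,a}\|_{L^2}^2+(\|a\|-\|b\|)^2$, and it is coercive too.

\subsection{First and Second Order Conditions}
Define
\[
c_{ij}=a_ib_j,\qquad H_{ij}=c_{ij}\psi(u_{ij}),\qquad N_{ij}=H_{ij}u_{ij},\qquad C_{ij}=H_{ij}u_{ij}^2 .
\]
\textbf{Regularized case.} For fixed $a$, half of the loss equals, up to a constant,
\[
\sum_{i<i'}\kappa_{ii'}(g_{ii'})-\sum_{i,j}c_{ij}\varphi(u_{ij}),\qquad \kappa_{ii'}(t)=\frac\lambda2t^2+a_ia_{i'}\varphi(t).
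\]
Let $K_{ii'}=\kappa_{ii'}'(g_{ii'})$ for $i\ne i'$, and let $K_{ii}$ be the Lagrange multiplier of the constraint on $\|w_i\|$. Then $K$ is symmetric. The first order condition is $KW=NV$, and it implies
\begin{equation}\label{eq:first}
KU=N,\qquad K_{ii}=\sum_jC_{ij}-\omega_i,\qquad\text{where }\ \omega_i=\sum_{i'\ne i}K_{ii'}g_{ii'} .
\end{equation}
For every matrix $\Delta$ with rows $\Delta_i\perp w_i$, the second order condition is
\begin{equation}\label{eq:second}
\mathcal H(\Delta):=\tr(\Delta^\top K\Delta)+\sum_{i<i'}\kappa_{ii'}''(g_{ii'})\big(\Delta_i^\top w_{i'}+w_i^\top\Delta_{i'}\big)^2-\sum_{i,j}c_{ij}\varphi''(u_{ij})(\Delta_i^\top v_j)^2\ge0 .
\end{equation}

We also need a bound on $a$. Let $F$ and $F^*$ be the parts of $f$ and $f^*$ of Hermite degree at least three. Differentiating the loss along $a$ gives
\[
6\lambda(\|a\|^2-1)_+^2\|a\|^2=2\langle F,F^*\rangle-2\|F\|^2\le\tfrac12 .
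\]
Thus $\|a\|^2\le2$ when $\lambda\ge1$, and so $|a_ia_{i'}|\le1$ for $i\neq i'$. For $\lambda\ge2M$, it follows from \eqref{eq:kernel} that
\begin{equation}\label{eq:offdiag}
K_{ii'}=\lambda_{ii'}\,g_{ii'}\quad\text{with }\ \lambda_{ii'}\ge\lambda/2\qquad(i\ne i').
\end{equation}

\textbf{Whitened case.} Let $K$ be the symmetric Lagrange multiplier of the constraint $WW^\top=I$. Again $KW=NV$, so \eqref{eq:first} holds with $\omega_i=0$. Condition \eqref{eq:second} holds whenever $\Delta W^\top+W\Delta^\top=0$, and its middle sum is then absent.

\section{Proof of Lemma~\ref{lem:sign}}
In the whitened case we have $a=\varphi(U)b$. If the $b_j$ share a sign, then all $c_{ij}\ge0$ and there is nothing to prove. So assume $d>m+k$.

Choose a unit vector $\nu$ orthogonal to all $w_i$ and all $v_j$. For any $y\in\R^m$, the matrix $\Delta=y\nu^\top$ is admissible in \eqref{eq:second}, and $\mathcal H(\Delta)=y^\top Ky$. Hence
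\begin{equation}\label{eq:psd}
K\succeq0 .
\end{equation}

Let $S$ and $S'$ be the diagonal matrices of signs of $a$ and $b$, where zero is given the sign $+1$. Put $X=SUS'$. Since $UU^\top\preceq G$, we have $XX^\top\preceq SGS$. Moreover $K_{ii'}g_{ii'}\ge0$ for $i\ne i'$, either by \eqref{eq:offdiag} or because $G=I$. Therefore
\[
\tr(X^\top KX)\le\tr(KSGS)\le\tr(KG).
\]
The identities $KW=NV$ and $KU=N$ give $\tr(KG)=\langle N,U\rangle=\tr(U^\top KU)$. Using \eqref{eq:psd},
\[
\sum_{i,j}|C_{ij}|=\langle N,X\rangle=\tr(X^\top KU)\le\tfrac12\tr(X^\top KX)+\tfrac12\tr(U^\top KU)\le\langle N,U\rangle=\sum_{i,j}C_{ij}.
\]
Thus every $C_{ij}=c_{ij}\psi(u_{ij})u_{ij}^2$ is nonnegative. If $c_{ij}<0$, this forces $u_{ij}=0$. \qed

\section{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}
Since $\varphi''(0)=0$, Lemma~\ref{lem:sign} and \eqref{eq:kernel} give
\begin{equation}\label{eq:curv}
c_{ij}\varphi''(u_{ij})\ge3H_{ij}\ge0\qquad\text{whenever }|u_{ij}|<1 .
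\end{equation}
Let $H$ be the largest $H_{ij}$ in a row that is not exact, and set $H=0$ if all rows are exact. It suffices to prove that $H=0$ and $G=I$.

Suppose that $H>0$, attained at $(i,j)$. Write $t=u_{ij}$ and $s=\sqrt{1-t^2}$; both are nonzero. Put
\[
R=\sum_{j'\ne j}C_{ij'}+\sum_{i'\ne i}C_{i'j}\ge0 .
\]
Let $e_i\in\R^m$ be the $i$-th coordinate vector, and let $U_j$ be the $j$-th column of $U$.

\subsection{The Whitened Case}\label{app:pivotwhite}
Every row and column of $U$ has norm at most one. An exact row therefore has entry zero in column $j$, and so $R\le2Hs^2$.

Take $\Delta=e_iv_j^\top-U_jw_i^\top$, for which $\Delta W^\top$ is skew-symmetric. By \eqref{eq:first},
\[
\tr(\Delta^\top K\Delta)=K_{ii}-2tN_{ij}+\sum_{i'}C_{i'j}=R .
\]
The entries of $\Delta V^\top$ at $(i,j)$, $(i,j')$ and $(i',j)$ are $s^2$, $-tu_{ij'}$ and $-tu_{i'j}$. We apply \eqref{eq:curv} to these entries in \eqref{eq:second} and discard the others. This gives
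\begin{equation}\label{eq:pivot}
\mathcal H(\Delta)\le(1-3t^2)R-3Hs^4 .
\end{equation}
Since $1-3t^2\le s^2$, the right side is at most $-Hs^4<0$. This is a contradiction.

\subsection{The Regularized Case}
Put $\zeta=\lambda^{-1/2}$. In this subsection, implied constants depend only on $\sigma$, and $\lambda$ is large.

\textbf{Step 1: the rows are nearly orthogonal.} By \eqref{eq:psd} we have $\tr K\ge0$. Together with \eqref{eq:first}, \eqref{eq:offdiag} and the Cauchy--Schwarz inequality, this yields
\[
\frac\lambda2\|G-I\|_F^2\le\sum_i\omega_i\le\sum_{i',j'}C_{i'j'}\le M\sum_{i',j'}|a_{i'}||b_{j'}|u_{i'j'}^2\le M\sqrt{2\|G\|}.
\]
As $\|G\|\le1+\|G-I\|_F$, we get $\|G-I\|_F=O(\zeta)$. In particular, all singular values of $W$ lie in $[1/2,\,1+O(\zeta)]$.

\textbf{Step 2: a bound for each row.} In this step $(i,j)$ is any pair, with $t$ and $s$ defined as above. Let $\tau\in\R^m$ have entries $\tau_{i'}=g_{ii'}$ for $i'\ne i$, and $\tau_i=0$. Row $i$ of $KW=NV$ can be written as
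\[
\sum_{i'\ne i}K_{ii'}w_{i'}+(K_{ii}-tN_{ij})w_i=N_{ij}(v_j-tw_i)+\sum_{j'\ne j}N_{ij'}v_{j'} .
\]
By \eqref{eq:offdiag} and Step 1, the left side has norm at least $\lambda\|\tau\|/4$. The right side has norm at most $2s\max_{j'}|H_{ij'}|$. Hence
\begin{equation}\label{eq:tau}
\|\tau\|\le\frac{8s}{\lambda}\max_{j'}|H_{ij'}| .
\end{equation}
Taking $s=0$ shows that an exact row is orthogonal to all other rows. If $H=0$, then \eqref{eq:tau} also gives $G=I$. It remains to exclude $H>0$.

\textbf{Step 3: the direction.} We return to the maximizing pair $(i,j)$. By Step 2, exact rows have entry zero in column $j$. Since $H\le2M$, we have $\|\tau\|\le8Hs/\lambda=O(\zeta s)$. For $i'\ne i$,
\[
u_{i'j}=t\tau_{i'}+w_{i'}^\top(v_j-tw_i).
\]
Therefore $\sum_{i'\ne i}u_{i'j}^2\le(1+O(\zeta))s^2$, and
\begin{equation}\label{eq:R}
R\le(2+O(\zeta))Hs^2 .
\end{equation}

Let $\xi$ be the vector in the row space of $W$ with $W\xi=e_i$, and put $z=\xi-w_i$. Then $Wz=-\tau$, so $z\perp w_i$. It follows that
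\begin{equation}\label{eq:z}
\|z\|=O(\zeta s),\qquad \beta:=z^\top v_j=z^\top(v_j-tw_i)=O(\zeta s^2).
\end{equation}
Define
\[
\Delta_i=v_j-tw_i,\qquad \Delta_{i'}=-u_{i'j}\,\xi\quad(i'\ne i).
\]
Each row is tangent to its sphere. In matrix form, $\Delta=e_ir^\top-U_j\xi^\top$ with $r=v_j+tz$. Along $\Delta$, the inner product of any two rows other than $i$ has derivative zero. The inner product of rows $i$ and $i'$ has derivative $-t\tau_{i'}$.

\textbf{Step 4: the second derivative.} By \eqref{eq:first},
\[
\tr(\Delta^\top K\Delta)=\Big(\sum_{j'}C_{ij'}-\omega_i\Big)\|r\|^2-2N_{ij}\,r^\top\xi+\|\xi\|^2\sum_{i'}C_{i'j}.
\]
Here
\[
\|r\|^2=1+2t\beta+t^2\|z\|^2,\qquad r^\top\xi=t+\beta+t\|z\|^2,\qquad \|\xi\|^2=1+\|z\|^2 .
\]
The terms that come from the entry $(i,j)$ add up to
\[
H\big(t^2\|r\|^2-2t\,r^\top\xi+t^2\|\xi\|^2\big)=-Hs^2\big(2t\beta+t^2\|z\|^2\big)=O(\zeta)Hs^4 .
\]
By \eqref{eq:R} and \eqref{eq:z}, the other terms containing $C$ add up to $R+O(\zeta)Hs^4$. Also $\omega_i\ge0$ and $\|r\|^2\ge(r^\top w_i)^2=t^2$. Consequently,
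\[
\tr(\Delta^\top K\Delta)\le R-t^2\omega_i+O(\zeta)Hs^4 .
\]

The middle sum in \eqref{eq:second} exceeds $t^2\omega_i$ by
\[
t^2\sum_{i'\ne i}a_ia_{i'}\big(\varphi''(\tau_{i'})-\psi(\tau_{i'})\big)\tau_{i'}^2=O(\|\tau\|^4)=O(\zeta)Hs^4 .
\]
Note that the terms proportional to $\lambda$ have cancelled exactly.

Finally, the entries of $\Delta V^\top$ at $(i,j)$, $(i,j')$ and $(i',j)$ are $s^2$, $-tu_{ij'}$ and $-(t+\beta)u_{i'j}$. By \eqref{eq:curv}, the last sum in \eqref{eq:second} is at least $3Hs^4+3t^2R-O(\zeta)Hs^4$. Adding the three estimates and using \eqref{eq:R},
\[
\mathcal H(\Delta)\le(1-3t^2)R-3Hs^4+O(\zeta)Hs^4\le-(1-O(\zeta))Hs^4 .
\]
This is negative once $\lambda$ exceeds a constant $\lambda_0(\sigma)$, which contradicts \eqref{eq:second}. \qed

\section{Proof of Lemma~\ref{lem:class}}
Since $G=I$, stationarity in $a$ gives $(1+\mu)a=\varphi(U)b$. Here $\mu=3\lambda(\|a\|^2-1)_+^2$ in the regularized case and $\mu=0$ in the whitened case. By \eqref{eq:bessel} we have $\|a\|\le\|b\|$, so $\mu=0$ in both cases. Thus
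\[
a_i=T(w_i),\qquad\text{where }\ T(w)=\sum_jb_j\varphi(w^\top v_j).
\]
If $w_i=\pm v_j$, this gives $a_i=b_j$. If neuron $i$ is not exact, Lemma~\ref{lem:pivot} gives $a_i^2=\sum_ja_ib_j\varphi(u_{ij})=0$.

Fix such a neuron $i$. Let $Z$ be the orthogonal complement of the exact rows, and let $\Omega$ be a skew-symmetric map of $Z$. Rotate all rows that are not exact by $e^{\alpha\Omega}$, and set $a_i=y$. This preserves $G=I$. With $q=q_{W,a}$, the loss changes by
\[
y^2-2y\,T(e^{\alpha\Omega}w_i)+O(y^6).
\]
The Hessian in $(y,\alpha)$ at the origin is positive semidefinite and its $\alpha\alpha$ entry is zero. So its mixed entry is zero for every $\Omega$.

The vector $\nabla T(w_i)=\sum_jb_j\varphi'(u_{ij})v_j$ lies in $Z$, so it must be a multiple of $w_i$. Hence $b_j\psi(u_{ij})$ takes one value over all $j$ with $u_{ij}\ne0$, and these $b_j$ share a sign. Since $T(w_i)=0$, there is no such $j$. \qed

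\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:remove}}
This section and the next apply to both losses, so together they also prove Theorem~\ref{thm:white}.

Coercivity was shown in Appendix~\ref{app:cond}. A local minimum is second-order stationary, so Lemmas~\ref{lem:pivot} and~\ref{lem:class} apply to it. Since $G=I$, distinct exact neurons match distinct teacher neurons.

Suppose that fewer than $\min(m,k)$ neurons are exact. Choose a neuron $i$ that is not exact and an unmatched $v_j$. By Lemma~\ref{lem:class}, $v_j$ is orthogonal to every row of $W$. Replace $w_i$ by $w_i\cos\alpha+v_j\sin\alpha$, set $a_i=b_j\varphi(\sin\alpha)$, and keep $q=q_{W,a}$. The penalties remain zero. By \eqref{eq:split}, the loss decreases by $b_j^2\varphi(\sin\alpha)^2$, which is positive for all small $\alpha\ne0$. This contradiction proves (i)--(iii). If $m\ge k$, then \eqref{eq:split} gives $L=0$.

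For the corollary, replacing $w_i$ by $-w_i$ changes $f$ by a linear function. At a local minimum, $f-f^*$ is therefore a linear function plus $a_0-b_0$. Since $L=0$, we get $Q=0$ and $a_0=b_0$. Reversing each $w_i$ that equals some $-v_j$ turns $f$ into $f^*$. \qed

\section{Proof of Theorem~\ref{thm:flow}}
By Assumption~\ref{as:reg}, the loss is subanalytic and has a locally Lipschitz Hessian. We use two known facts.
\begin{itemize}
\item Every bounded gradient trajectory of a $C^1$ subanalytic function converges to a critical point~\cite{kurdyka1998}.
\item For a $C^1$ map of a manifold with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set~\cite{lee2019}.
\end{itemize}
Coercivity makes every trajectory bounded. Applying the second fact to the time-one map, we find that almost every trajectory converges to a second-order stationary point.

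Fix a set $\mathcal I$ of exact neurons, together with the teacher neurons $v_{j(i)}$ that they match and their signs. Let $\mathcal N$ be the manifold of parameters with these rows and with
\[
G=I,\qquad q=q_{W,a},\qquad a_i=b_{j(i)}\ \ (i\in\mathcal I),\qquad a_i=0\ \ (i\notin\mathcal I).
\]
The loss is constant on $\mathcal N$. Let $\mathcal C\subset\mathcal N$ be the compact submanifold on which $Vw_i=0$ for all $i\notin\mathcal I$. By Lemmas~\ref{lem:pivot} and~\ref{lem:class}, every second-order stationary point lies in one of the finitely many sets $\mathcal C$. If $|\mathcal I|=k$, then $L=0$ on $\mathcal C$. If $|\mathcal I|<k$ and $\mathcal C$ is nonempty, then
\begin{equation}\label{eq:dim}
\dim\mathcal N-\dim\mathcal C=(m-|\mathcal I|)(k-|\mathcal I|)>0 .
\end{equation}

\textbf{Step 1: convergence to $\mathcal C$ is exponential.} Let $\theta_0\in\mathcal C$ have output weights $\bar a$. For $i\in\mathcal I$, let $\alpha_i$ be the angle between $w_i$ and its value at $\theta_0$. Since $\varphi(t)=O(t^4)$, expanding \eqref{eq:split} gives
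\[
L(\theta)-L(\theta_0)=\|q-q_{W,a}\|_{L^2}^2+\|a-\bar a\|^2+M\sum_{i\in\mathcal I}b_{j(i)}^2\alpha_i^2+\frac\lambda2\|G-I\|_F^2+o(\|\theta-\theta_0\|^2).
\]
The term in $\lambda$ is absent in the whitened case. Thus $\theta_0$ is a critical point, and its Hessian is positive semidefinite with kernel equal to the tangent space of $\mathcal N$.

Take local coordinates $(x_1,x_2)$ in which $\mathcal N=\{x_1=0\}$. Near $\theta_0$, the loss is uniformly strongly convex in $x_1$, and it equals $L(\theta_0)$ at $x_1=0$. Hence there is $\kappa>0$ such that
\[
\|\nabla L(\theta)\|^2\ge2\kappa\big(L(\theta)-L(\theta_0)\big)
\]
in a neighborhood of $\theta_0$.

Consider a trajectory that converges to a point of $\mathcal C$ in this neighborhood. Its excess loss $D(t)\ge0$ eventually satisfies $\dot D\le-2\kappa D$ and $\|\dot\theta\|\le-\dot D/\sqrt{2\kappa D}$. Its remaining length is then at most $\sqrt{2D(t)/\kappa}=O(e^{-\kappa t})$.

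\textbf{Step 2: these trajectories are rare when $|\mathcal I|<k$.} Work in a chart in which the metric at $\theta_0$ is the identity. Let $Y$ be the vector field of the flow, and let $A=-Y'(\theta_0)$. Then $A$ is symmetric and positive semidefinite, and its rank is the codimension of $\mathcal N$. Let $\Pi$ be the orthogonal projection onto its range, and let $\mu$ be its least positive eigenvalue. We may assume that $\kappa<\mu$.

For small $\rho>0$, let $\mathcal S$ be the set of initial points whose trajectories have the form $\theta(t)=\bar\theta+y(t)$, with
\[
\bar\theta\in\mathcal C,\qquad \|\bar\theta-\theta_0\|\le\rho,\qquad \|y\|_\kappa:=\sup_{t\ge0}e^{\kappa t}\|y(t)\|\le\rho .
\]
Write $\dot y=-Ay+B(\bar\theta,y)$, where $B(\bar\theta,y)=Y(\bar\theta+y)+Ay$. The field $Y$ vanishes on $\mathcal C$ and has a Lipschitz derivative. Therefore $B(\bar\theta,0)=0$ and
\[
\|B(\bar\theta_1,y_1)-B(\bar\theta_2,y_2)\|\le O(\rho)\|y_1-y_2\|+O(1)\|y_2\|\,\|\bar\theta_1-\bar\theta_2\| .
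\]
Since $y(t)\to0$, variation of constants gives
\[
y(t)=e^{-At}\Pi y(0)+\int_0^te^{-A(t-t')}\Pi B\,dt'-\int_t^\infty(I-\Pi)B\,dt' .
\]
For two trajectories that start in $\mathcal S$, it follows that
\[
\|y_1-y_2\|_\kappa\le\|\Pi y_1(0)-\Pi y_2(0)\|+O(\rho)\Big(\frac1{\mu-\kappa}+\frac1\kappa\Big)\big(\|y_1-y_2\|_\kappa+\|\bar\theta_1-\bar\theta_2\|\big).
\]
For small $\rho$, the initial point is thus a Lipschitz function of $(\bar\theta,\Pi y(0))$. This pair ranges in a manifold of dimension $\dim\mathcal C+\operatorname{rank}A$. By \eqref{eq:dim}, that is less than the dimension of the parameter manifold. So $\mathcal S$ is a null set.

By Step 1, every trajectory that converges to a point of $\mathcal C$ near $\theta_0$ lies in $\mathcal S$ at some integer time. The flow maps are local diffeomorphisms, so the preimages of $\mathcal S$ are null. Finitely many such neighborhoods cover $\mathcal C$. Hence almost every trajectory converges to a point with $|\mathcal I|=k$, and Step 1 gives the rate. \qed

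\section{Proof of Proposition~\ref{prop:poly}}
In this section, $O(\cdot)$ hides a fixed power of $d$ and a constant depending on $\sigma$. By \eqref{eq:split},
\[
a_i(W)=T(w_i),\qquad \mathcal E(W)=\|b\|^2-\sum_iT(w_i)^2 .
\]
Suppose that (i) and (ii) fail, and put $a=a(W)$. The whitened loss with this $a$ held fixed and with $q$ optimal is an upper bound for $\mathcal E$, and the two agree at $W$. So its gradient has norm at most $\eta$ and its Hessian is at least $-\eta I$.

Let $K$ be the symmetric part of $NU^\top$. Then $KW=NV+O(\eta)$, and $\mathcal H(\Delta)\ge-\eta\|\Delta\|_F^2$ for tangent $\Delta$.

\textbf{Step 1: signs.} As in the proof of Lemma~\ref{lem:sign}, $K\succeq-\eta I$. Since $U$ and $X=SUS'$ have operator norm at most one,
\[
\sum_{i,j}|C_{ij}|=\langle N,X\rangle\le\tr K+O(\eta)=\sum_{i,j}C_{ij}+O(\eta).
\]
If $c_{ij}<0$, this gives $|c_{ij}|u_{ij}^4=O(\eta)$, because $\hat\sigma_4\ne0$. As $|c_{ij}|\le1$, it follows that $|c_{ij}|u_{ij}^2=O(\sqrt\eta)$.

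For tangent $\Delta$ we have $(\Delta_i^\top v_j)^2\le(1-u_{ij}^2)\|\Delta_i\|^2$. By \eqref{eq:kernel}, entries with $c_{ij}<0$ therefore contribute $O(\sqrt\eta)$ to each sum in Appendix~\ref{app:pivotwhite}. From now on we replace every $H_{ij}$ and $C_{ij}$ by its positive part. For every pair $(i,j)$, the calculation leading to \eqref{eq:pivot} gives
\begin{equation}\label{eq:robust}
3H_{ij}s^4-(1-3t^2)R\le O(\sqrt\eta).
\end{equation}

\textbf{Step 2: every neuron is nearly exact or nearly idle.} Put $\delta=\eta^{1/6}$. Call an entry \emph{locked} if $1-u_{ij}^2\le\delta$. Let $(i,j)$ maximize $H_{ij}$ over the entries that are not locked. There are three cases.
\begin{itemize}
\item If $t^2\ge1/3$, then \eqref{eq:robust} gives $H_{ij}=O(\sqrt\eta/\delta^2)=O(\delta)$.
\item If row $i$ or column $j$ contains a locked entry, then $t^2\le\delta$, and $H_{ij}=O(\delta)$ by \eqref{eq:kernel}.
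\item Otherwise $R\le2H_{ij}s^2$ and $s^2\ge2/3$, so \eqref{eq:robust} gives $H_{ij}=O(\sqrt\eta)$.
\end{itemize}
Consequently, every row with no locked entry satisfies
\[
a_i^2=\sum_jc_{ij}\varphi(u_{ij})\le\sum_jH_{ij}=O(\delta).
\]

Let $\mathcal I=\{i:|a_i|>\delta^{1/4}\}$ be the set of rows that are kept. For large $C$, each of them contains a locked entry $(i,j(i))$. The columns $j(i)$ are distinct; let $\mathcal J$ be the set that they form. We have $a_i=b_{j(i)}+O(\delta)$ for $i\in\mathcal I$, and so
\[
\mathcal E(W)=\sum_{j\notin\mathcal J}b_j^2+O(\sqrt\delta).
\]
For large $C$, this gives $\sum_{j\notin\mathcal J}b_j^2\ge\e/2$. In particular $|\mathcal I|<k\le m$, so at least one row is replaced.

\textbf{Step 3: a new row helps.} A new row $w$ is uniform on the unit sphere orthogonal to the kept rows. The projection onto their span is within $O(\sqrt\delta)$ of the projection onto the span of $\{v_j\}_{j\in\mathcal J}$. So a rotation within $O(\sqrt\delta)$ of the identity maps one span to the other. It maps $w$ to a vector $\tilde w$ that is uniform on the unit sphere orthogonal to $\{v_j\}_{j\in\mathcal J}$. Hence $T(w)=T(\tilde w)+O(\sqrt\delta)$.

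Let $n=d-|\mathcal J|$, and complete $\{v_j\}_{j\notin\mathcal J}$ to an orthonormal basis of this $n$-dimensional space. Then $T(\tilde w)=\sum_{j=1}^n\beta_j\varphi(\tilde w_j)$, where $\|\beta\|^2\ge\e/2$. At least one $\beta_j$ is zero, because $d>k$.

The second moment matrix of the variables $\varphi(\tilde w_j)$ is positive semidefinite and invariant under permutations. On vectors with zero sum, it acts as multiplication by
\[
\tfrac12\E\big(\varphi(\tilde w_1)-\varphi(\tilde w_2)\big)^2\ge\tfrac12\hat\sigma_4^4\,\E(\tilde w_1^4-\tilde w_2^4)^2=\frac{96\,\hat\sigma_4^4}{n(n+2)(n+4)(n+6)} .
\]
Since some $\beta_j$ vanishes, the zero-sum component of $\beta$ has squared norm at least $\|\beta\|^2/n$. For large $C$, we obtain $\E T(w)^2\ge2\mu$, where $\mu=c\,\e/d^5$ and $c>0$ depends only on $\sigma$.

By \eqref{eq:bessel} we have $|T|\le1$, so $T(w)^2\ge\mu$ with probability at least $\mu$. On this event, $\mathcal E$ decreases by at least $\mu-m\sqrt\delta$. Both $\mu$ and $\mu-m\sqrt\delta$ exceed $\eta$ for large $C$, which proves (iii). \qed

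\section{Proof of Proposition~\ref{prop:vector}}
The variables $\sigma(v_j^\top x)$ are independent and identically distributed. So the covariance of $f^*(x)$ is a positive multiple of $\sum_jb_jb_j^\top$. Since it equals $I_k$, the $k$ vectors $b_j$ are nonzero and pairwise orthogonal.

Let $\rho(t)=\sum_{\ell\ge2}\hat\sigma_\ell^2t^\ell$, with $\sigma$ now scaled so that $\rho(1)=1$. For fixed $W$, the loss is a strictly convex quadratic in the other parameters, and its minimizer is continuous in $W$. A local minimum of the loss therefore gives a local minimum of
\[
\sum_j\|b_j\|^2-\sum_i\Big\|\sum_jb_j\rho(u_{ij})\Big\|^2=\sum_j\|b_j\|^2-\sum_{i,j}\|b_j\|^2\rho(u_{ij})^2
\]
subject to $WW^\top=I$.

The function $\rho$ is even or odd. Hence $\rho^2$ is an even power series with nonnegative coefficients, no terms of degree below four, and a finite derivative at $1$. Thus \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:curv} hold with $\rho^2$ in place of $\varphi$ and with $c_{ij}=\|b_j\|^2>0$. The argument of Appendix~\ref{app:pivotwhite} uses nothing else. It shows that every row that is not exact is orthogonal to all $v_j$.

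If some $v_j$ were unmatched, such a row would exist because $m\ge k$. Turning it toward $v_j$ would lower the loss. So every $v_j$ is matched, and the loss is zero. \qed

\end{document}
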